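# Exact Phase Transitions of Multi-Pass SGD in Gaussian Rank-One Matrix Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow recovers a rank-one signal from a noisy matrix above the Baik–Ben Arous–Péché (BBP) threshold. In practice one runs stochastic gradient descent (SGD), which reuses the same samples with a learning rate that is not small. We determine what becomes of the BBP transition for this algorithm. We consider the Gaussian spiked model with a sample size proportional to the dimension $p$. The algorithm is projected SGD (Oja's rule) with any constant learning rate $\eta$, started at random and run for $C\log p$ epochs, where $C$ is any large enough constant. We find the exact recovery threshold and the limiting overlap for the three standard data orders. The answers are in closed form for single shuffling and for sampling with replacement, and are given by an explicit series for random reshuffling. Single shuffling misses the BBP threshold at every learning rate, and its phase boundary is the Curie–Weiss equation. The other two orders attain the BBP threshold on a whole interval of learning rates. Above the threshold and for small $\eta$, sampling with replacement, single shuffling and random reshuffling lose accuracy of order $\eta$, $\eta^2$ and $\eta^3$, with explicit constants.

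## 1 Introduction

Rank-one matrix denoising asks for the direction of a signal $\lambda u^*v^{*\top}$ hidden in a $p\times n$ noise matrix. The singular value decomposition (SVD) succeeds precisely when $\lambda^4>p/n$. Zhuang & Song (2026) solved the gradient flow for this problem in closed form and found the same threshold in its large-time limit. They left the extension to SGD open (their Remark 5).

SGD differs from the flow in two ways. Each step changes the component of the iterate along the current sample by a constant factor, and the samples are visited in some order. Both effects survive in high dimensions. Moreover, a random start needs order $\log p$ epochs to find the signal, so limit theorems on a fixed time interval do not decide whether it is found. This paper determines how the learning rate and the data order affect recovery.

### 1.1 Related Works

The static transition is due to Baik et al. (2005), Paul (2007) and Benaych-Georges & Nadakuditi (2012). Gradient flow was solved by Bodin & Macris (2021) for symmetric matrices and by Zhuang & Song (2026) for rectangular ones. Gheissari et al. (2026) study Langevin dynamics, whose noise does not come from the data.

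One-pass SGD (Oja, 1982) is well understood. Its limiting overlap appears in Wang et al. (2018). It needs order $p\log p$ samples (Ben Arous et al., 2021), and Dey (2026) found the sharp constant. With data reuse, Fan & Wang (2026) derive mean-field equations for SGD on fixed time horizons. Kovačević et al. (2026) show, with unspecified constants, that full-batch descent removes the logarithm in a single-index model. We know of no earlier exact recovery threshold for multi-pass SGD with a non-vanishing learning rate.

Data orders have mostly been compared through convergence rates on convex problems (Safran & Shamir, 2020). For least squares, Paquette et al. (2021) describe sampling with replacement by a Volterra equation, and our Appendix C.3 adapts their second-moment computation. Lok et al. (2024) study reshuffling through polynomials in mini-batch covariance matrices. Our analysis of single shuffling is related to the computation of spectra of free products by Lehner (2001), and to the study of outliers of self-adjoint polynomials by Belinschi et al. (2021).

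### 1.2 Contributions

For Gaussian data in the proportional regime, and on the time scale of $\log p$ epochs, we prove the following.

- **Single shuffling** has the overlap of an SVD computed from an explicit fraction of the samples. Its threshold is strictly above the BBP threshold for every $\eta>0$.
- **Sampling with replacement and random reshuffling** have the overlap of the SVD multiplied by an explicit factor. For these two orders, no larger number of epochs gives a better overlap.
- **The order changes which signals are found.** Single shuffling recovers signals that sampling with replacement misses, and conversely.

### 1.3 Notations and Organization

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $x^+=\max(x,0)$. Limits of random quantities are in probability as $p\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $p$.

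**Organization:** Section 2 gives the setup, Section 3 the results, Section 4 an example, and Section 5 the conclusions. The theorems are proved in the appendices.

## 2 Problem Setup

We observe $X=Z+\lambda u^*v^{*\top}\in\mathbb R^{p\times n}$, where $u^*$ is a unit vector and $\lambda>0$ is fixed.

**Assumption 1.** *As $p\to\infty$, $n/p\to\alpha\in(0,\infty)$.*

**Assumption 2.** *The entries of $Z$ and $v^*$ are independent $N(0,1/n)$ variables.*

Put $\theta=\lambda^2$ and $Y=\sqrt{n/p}\,X$. The columns $y_j$ of $Y$ are independent $N(0,\Sigma/p)$ vectors, where $\Sigma=I+\theta u^*u^{*\top}$. Minimizing $\frac12\|Y-uv^\top\|_F^2$ over $v\in\mathbb R^n$ leaves, up to a constant, the loss $-\frac12\sum_j\langle y_j,u\rangle^2$ on the unit sphere. A projected SGD step on sample $j$ is

$$u\ \leftarrow\ \frac{(I+\eta y_jy_j^\top)u}{\|(I+\eta y_jy_j^\top)u\|}.\tag{1}$$

The learning rate $\eta>0$ is fixed. The initial point is uniform on the sphere. It is independent of the data and of the order, which is one of the following.

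- **Single shuffling (SS).** Every epoch visits the samples in the same order, chosen independently of the data.
- **Random reshuffling (RR).** Every epoch uses a new uniform permutation.
- **With replacement (WR).** The indices are independent and uniform. By convention, an epoch is an independent Poisson$(n)$ number of steps.

Let $u_k$ be the iterate after $k$ epochs and let $q(k)=\langle u^*,u_k\rangle$. The number $k=k(p)$ is deterministic. Define

$$\beta=\alpha\theta^2,\qquad s=\frac{\eta(1+\theta)}{(2+\eta)\theta},\qquad Q_{\rm svd}=\frac{(\beta-1)^+}{\beta+\theta},\qquad \vartheta=(1+\theta)(\alpha+\theta^{-1}).$$

The BBP threshold is $\beta=1$, and $Q_{\rm svd}$ is the limiting squared overlap of the SVD. For $\beta>1$, the top eigenvalue of $W=YY^\top$ tends to $\vartheta$. The parameter $s$ measures gradient noise: one-pass SGD on an unlimited stream has limiting squared overlap $(1-s)^+$.

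## 3 Main Results

### 3.1 Single Shuffling

Let $a_*$ be the unique positive solution of

$$\frac{\alpha\theta}{a}+\frac1{e^a-1}=\frac1\eta,\qquad\text{and put}\qquad \widetilde\beta=\beta\,\frac{\tanh(a_*/2)}{a_*/2},\qquad Q_{\rm SS}=\frac{(\widetilde\beta-1)^+}{\widetilde\beta+\theta}.\tag{2}$$

**Theorem 1.** *(Phase Transition under Single Shuffling) Let Assumptions 1 and 2 hold. We have $Q_{\rm SS}>0$ if and only if*

$$\tanh(\beta s)>s.\tag{3}$$

1. *If (3) holds, there is $C$ such that $q(k)^2\to Q_{\rm SS}$ whenever $k\ge C\log p$.*
2. *If (3) fails, then $q(k)\to0$ whenever $k=O(\log p)$.*

*Proof:* See Appendix B. □

**Remark 1.** *(Effective Sample Size)* The overlap $Q_{\rm SS}$ is that of an SVD which uses only a fraction $\tanh(a_*/2)/(a_*/2)$ of the samples. Condition (3) says that $s$ is below the spontaneous magnetization of the Curie–Weiss model at inverse temperature $\beta$.

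### 3.2 Resampled Orders

For sampling with replacement, define

$$Q_{\rm WR}=\Big(1-\frac1\beta\Big)^+\Big(\frac{\beta}{\beta+\theta}-s\Big)^+.\tag{4}$$

For random reshuffling we need more notation. Let $\sigma$ be the semicircle law on $[E_-,E_+]$, where $E_\pm=(\sqrt\alpha\pm1)^2$. Its monic orthogonal polynomials satisfy $U_{-1}=0$, $U_0=1$ and $U_{i+1}=(x-\alpha-1)U_i-\alpha U_{i-1}$. Set

$$f(x)=e^{\eta\alpha}\sum_{i\ge0}\frac{\eta^i}{i!}\big(U_i(x)+U_{i-1}(x)\big),\qquad \phi_x(t)=\sum_{i\ge0}\frac{(\eta t)^i}{i!}U_i(x),\tag{5}$$

$$K(y,x)=\frac{y\,e^{2\eta\alpha}}{\alpha}\sum_{d\ge1}(\alpha\eta^2)^d\,\Big\|\Delta\big[\phi_x(1-t_1)\phi_y(t_d)\mathbb 1\{t_1>\dots>t_d\}\big]\Big\|^2_{L^2([0,1]^d)}.\tag{6}$$

Here $\Delta$ is the orthogonal projection onto functions that have mean zero in $t_1$ and mean zero in $t_d$. For $\beta>1$, put $x_0=\vartheta$ and

$$N=\sum_{d\ge1}\int\prod_{i=1}^d\frac{K(x_{i-1},x_i)}{f(\vartheta)^2-f(x_i)^2}\,\sigma(\mathrm dx_i)\in(0,\infty],\qquad Q_{\rm RR}=\frac{Q_{\rm svd}}{1+N}.\tag{7}$$

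For $\beta\le1$, put $Q_{\rm RR}=0$.

**Theorem 2.** *(Phase Transitions under Resampled Orders) Let Assumptions 1 and 2 hold. Let $Q=Q_{\rm WR}$ under WR and $Q=Q_{\rm RR}$ under RR.*

1. *There are $C,\delta>0$ such that $q(k)^2\to Q$ whenever $C\log p\le k\le p^\delta$.*
2. *For every sequence $k=k(p)$, however large, $q(k)^2\le Q+o_P(1)$.*

*Proof:* See Appendix C. □

**Remark 2.** *(Full-Batch and One-Pass Limits)* All three overlaps tend to $Q_{\rm svd}$ as $\eta\to0$, which is the value obtained by Zhuang & Song (2026) for the flow. As $\alpha\to\infty$, both (2) and (4) tend to the one-pass value $(1-s)^+$.

**Remark 3.** *(Logarithmic Time Is Necessary)* For all three orders, $q(k)\to0$ if $k\le c\log p$ with $c$ small. See the end of Appendix C.3.

### 3.3 Comparison of the Orders

**Corollary 1.** *Fix $\alpha$.*

1. *There is $\eta_0>0$ such that, for all $\eta<\eta_0$, both $Q_{\rm WR}$ and $Q_{\rm RR}$ are positive exactly when $\beta>1$. For every $\eta>0$, in contrast, $Q_{\rm SS}$ vanishes on an interval of signal strengths above the BBP threshold.*
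2. *For fixed $\beta>1$ and $\eta\to0$,*

$$1-\frac{Q_{\rm WR}}{Q_{\rm svd}}\sim\frac{\theta\vartheta}{2\beta}\,\eta,\qquad 1-\frac{Q_{\rm SS}}{Q_{\rm svd}}\sim\frac{\beta\vartheta}{12(\beta-1)}\,\eta^2,\qquad 1-\frac{Q_{\rm RR}}{Q_{\rm svd}}\sim\frac{(\beta+2)\vartheta}{24\,\theta}\,\eta^3.$$

*Proof:* For WR, the condition $s<\beta/(\beta+\theta)$ reads $\eta<2\beta/(1+\theta+\alpha\theta)$. The right side increases with $\theta$, which gives part 1. Part 2 follows from (4).

For SS, at $\beta=1$ we have $\tanh(\beta s)<s$, and this persists for slightly larger $\theta$. Part 2 follows from $a_*\sim\eta(1+\alpha\theta)$ and $1-\widetilde\beta/\beta\sim a_*^2/12$.

For RR, $f(x)=1+\eta x+O(\eta^2)$ in $C^1$ on compact sets. The terms $d=1,2$ of (6) give

$$K(y,x)=\tfrac1{12}\eta^4y\big((x-y)^2+\alpha\big)+O(\eta^5).$$

For small $\eta$ and $x\in[E_-,E_+]$, the denominators in (7) are at least $f(E_+)^2-f(x)^2\ge\eta(E_+-x)$. Since $\int\sigma(\mathrm dx)/(E_+-x)<\infty$, successive terms of (7) have ratio $O(\eta^3)$, uniformly in $\theta$. This proves part 1. The first term gives part 2, because

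$$\int\frac{\sigma(\mathrm dx)}{\vartheta-x}=\frac1{\alpha\theta}\qquad(\beta>1).\qquad\square\tag{8}$$

## 4 An Example

For $s<1$, SS recovers the signal when $\beta>\operatorname{artanh}(s)/s$, and WR does so when $\beta>\max\{1,\theta s/(1-s)\}$. For $\lambda=1$, these formulas give the following critical values of $n/p$.

| $\eta$ | $s$ | SVD | WR | SS |
|---|---|---|---|---|
| $2/3$ | $1/2$ | $1$ | $1$ | $\ln3\approx1.10$ |
| $4/3$ | $4/5$ | $1$ | $4$ | $\frac54\ln3\approx1.37$ |

At the smaller learning rate, WR needs fewer samples than SS. At the larger one, it needs almost three times as many.

## 5 Conclusions

We found the recovery threshold and the limiting overlap of multi-pass SGD in the Gaussian rank-one model, for three data orders and every constant learning rate. A fixed order repeats the same gradient noise in each epoch. That noise acts like extra noise in the data and moves the threshold. Resampled orders renew the noise, and preserve the threshold when the learning rate is small enough.

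Failure under single shuffling is proved only for $O(\log p)$ epochs, and longer runs remain open. So do non-Gaussian data and versions of SGD that take gradient steps in both factors.

# Appendix

## A Mathematical Tools

Write $u=u^*$, and let $\mathbb E_Y$ and $\operatorname{Var}_Y$ denote conditioning on $Y$. Let $P$ be the product of the factors $I+\eta y_jy_j^\top$ over one epoch, with later factors on the left. Let $\Phi_k$ be the product over $k$ epochs. Then $u_k=\Phi_k\xi/\|\Phi_k\xi\|$ with $\xi\sim N(0,I_p)$. Note that $\|\Phi_kw\|\ge\|w\|$ for all $w$.

### A.1 Results on Random Matrices

Let $\widehat u,\widehat u_2$ be the top two eigenvectors of $W$. We use the following standard facts (Paul, 2007; Bloemendal et al., 2016).

- The empirical spectral law of $W$ tends to the Marčenko–Pastur law $\mu$, and $x\,\mu(\mathrm dx)=\alpha\,\sigma(\mathrm dx)$.
- All eigenvalues except the largest lie within $o_P(1)$ of $\mathcal M=\{0\}\cup[E_-,E_+]$. If $\beta>1$, the largest tends to $\vartheta>E_+$.
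- $\langle u,\widehat u\rangle^2\to Q_{\rm svd}$ and $\langle u,\widehat u_2\rangle\to0$.

If $M$ is independent of $y_j$, the Hanson–Wright inequality gives, with probability at least $1-Ce^{-cp^{1/3}}$,

$$|y_j^\top My_j-p^{-1}\operatorname{Tr}M|+|u^\top My_j|\le p^{-1/3}\|M\|.\tag{9}$$

**Lemma 1.** *There is an event $\mathcal E$, depending only on $Y$ and of probability at least $1-Ce^{-c\sqrt p}$, on which $\|Y\|\le C$ and every product $P$ over a sequence of distinct samples has the following properties.*

1. *$\|P\|\le C$, and $P$ is a $C$-Lipschitz function of $Y\in\mathcal E$ in the Frobenius norm.*
2. *Cut the sequence into consecutive groups of at most $2n/B$ samples. Let $W_b$ be the sum of $y_jy_j^\top$ over group $b$, and let $P^B=\prod_b(I+\eta W_b)$. For large $B$, $\|P-P^B\|\le CB^{-1/4}$.*

*Proof:* Restrict $Y$ to the sequence, and let $L$ be the strictly lower triangular part of $Y^\top Y$. For the unnormalized iterates $w_j$, the numbers $r_j=\langle y_j,w_{j-1}\rangle$ satisfy $r=Y^\top w_0+\eta Lr$. As in the classical analysis of the Kaczmarz method, this gives

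$$P=I+\eta Y(I-\eta L)^{-1}Y^\top.\tag{10}$$

The same formula gives $P^B$ once the diagonal blocks of $L$ are removed.

Let $\mathcal E$ be the event that $\|Y_S^\top Y_S-I\|\le C(|S|/p)^{1/4}$ for every set $S$ of columns. Gaussian singular value bounds give a failure probability of at most $4e^{-C'\sqrt{p|S|}}$ for each $S$, where $C'$ is as large as we wish. Since $\log\binom nm\le 2\sqrt{nm}$, a union bound gives the stated probability.

Bisect a group of $m$ consecutive samples repeatedly. This writes its block of $L$ as a sum over scales $i\ge0$ of matrices of norm at most $C(2^{-i}m/p)^{1/4}$. So the block has norm at most $C(m/p)^{1/4}$.

For a large fixed number of groups, the diagonal blocks of $\eta L$ therefore have norm at most $1/2$. Block forward substitution gives $\|(I-\eta L)^{-1}\|\le C$. Both claims now follow from (10), the resolvent identity, and $\|L-L'\|_F\le C\|Y-Y'\|_F$. □

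### A.2 The Limiting Operators

Let $\mathcal H=\bigoplus_{d\ge1}L^2([0,\alpha]^d)$, and let $\mathcal F=\mathbb C\Omega\oplus\mathcal H$ be the full Fock space. We call $d$ the level, and $\Omega$ is a unit vector of level zero. Elements of $\mathcal H$ are written $r(t,\mathbf t)$, where $t$ is the first variable. Define $\mathsf Y_0,\mathsf Y:\mathcal H\to\mathcal F$ by

$$\mathsf Y_0r=r+\int_0^\alpha r(t,\cdot)\,\mathrm dt,\qquad \mathsf Y=(I+\theta\,\Omega\Omega^*)^{1/2}\mathsf Y_0.$$

For an interval $J$, let $\mathbb 1_J$ act by multiplication in the first variable, and put $\mathsf w_J=\mathsf Y_0\mathbb 1_J\mathsf Y_0^*$. Explicitly,

$$\mathsf w_Jv=\mathbb 1_J\otimes v+\int_Jv(t,\cdot)\,\mathrm dt+\mathbb 1_Jv+|J|\,v,\tag{11}$$

where the two middle terms vanish on $\Omega$. For disjoint intervals these are free Poisson variables of rates $|J|$, and they are free under the trace $\tau(\cdot)=\langle\Omega,\cdot\,\Omega\rangle$ (Nica & Speicher, 2006).

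Split the samples into finitely many groups, independently of $Y$, of sizes $(|J_b|+o(1))p$. Write $W_b=\Sigma^{1/2}W_b^0\Sigma^{1/2}$. For every noncommutative polynomial $F$,

$$p^{-1}\operatorname{Tr}F(W^0_b)\to\tau(F(\mathsf w_{J_b})),\qquad \|F(W_b^0)\|\le\|F(\mathsf w_{J_b})\|+o_P(1).\tag{12}$$

This is strong asymptotic freeness of GOE and deterministic matrices (Schultz, 2005; Fan et al., 2021), applied to rectangular corners of a GOE matrix. The next lemma adds the spike.

**Lemma 2.** *For every polynomial $F$, we have $u^\top F(W_b^0,uu^\top)u\to\langle\Omega,F(\mathsf w_{J_b},\Omega\Omega^*)\Omega\rangle$ and*

$$\|F(W_b^0,uu^\top)\|\le\max\{\|F(\mathsf w_{J_b},\Omega\Omega^*)\|,\ \|F(\mathsf w_{J_b},0)\|\}+o_P(1).$$

*Proof:* The first claim follows from (12) and rotational invariance. For the second, write $F^\top F=F_0+VDV^\top$. Here $F_0$ is a polynomial in the $W_b^0$, the finitely many columns of $V$ are such polynomials applied to $u$, and the symmetric matrix $D$ converges.

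Let $z$ exceed the square of the maximum above. By (12), $z-F_0\succeq cI$ w.h.p. Then $z-F^\top F\succ0$ if and only if $H^{1/2}DH^{1/2}\prec I$, where $H=V^\top(z-F_0)^{-1}V$. Polynomial approximation of the inverse shows that $H$ converges to its counterpart on $\mathcal F$. There the strict inequality holds by the choice of $z$. □

**Lemma 3.** *Give the samples i.i.d. labels $b(j)$ from a finite set, independent of $Y$, with probabilities $\pi_b$. Let $W_b=\sum_{b(j)=b}y_jy_j^\top$. For every real polynomial $F$ in the $W_b$, there is a polynomial $\overline F$ in one variable such that*

$$\|\mathbb E_YF-\overline F(W)\|\to0,\qquad \sup_{\|w\|=1}\operatorname{Var}_Y(u^\top Fw)\to0.$$

*It is determined by $\int\overline Fg\,\mathrm d\mu=\tau(F(\mathsf w_{J_b})g(\mathsf w))$ for all polynomials $g$, where $|J_b|=\alpha\pi_b$ and $\mathsf w=\mathsf w_{[0,\alpha]}$.*

*Proof:* Take $F=W_{b_1}\cdots W_{b_d}$, and let a superscript $(j)$ denote deletion of sample $j$. Then

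$$F-F^{(j)}=\sum_{i=1}^d\mathbb 1\{b(j)=b_i\}\,W^{(j)}_{b_1}\cdots W^{(j)}_{b_{i-1}}\,y_jy_j^\top\, W_{b_{i+1}}\cdots W_{b_d}.\tag{13}$$

By (9) and (12), $y_j^\top W^{(j)}_{b_1}\cdots W^{(j)}_{b_{i-1}}y_j$ tends to a constant $\tau_i$, uniformly in $j$. Write $W_b=\pi_bW+\sum_j(\mathbb 1\{b(j)=b\}-\pi_b)y_jy_j^\top$. Since $F^{(j)}$ does not depend on $b(j)$, (13) gives

$$\mathbb E_Y[W_bF]=\pi_bW\,\mathbb E_YF+\sum_{i=1}^d(\mathbb 1\{b_i=b\}-\pi_b)\,\tau_i\,\mathbb E_Y[W_{b_i}\cdots W_{b_d}]+o_P(1).$$

The error is small in operator norm because $\|\sum_j\epsilon_jy_jy_j^\top\|\le\|W\|\max_j|\epsilon_j|$. Induction on the degree gives $\overline F$. Taking normalized traces against $g(W)$ identifies it.

By the Efron–Stein inequality, the variance is at most $\sum_j\mathbb E_Y(u^\top(F-F^{(j)})w)^2$. In (13), the factors $u^\top W^{(j)}_{b_1}\cdots W^{(j)}_{b_{i-1}}y_j$ are uniformly $O(p^{-1/3})$ by (9). The squares of the remaining factors have a sum over $j$ bounded by a power of $\|W\|$. □

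## B Proof of Theorem 1

Here $\Phi_k=P^k$. We construct the limit of $P$, compute its outer spectrum, and then return to finite $p$.

First we check the criterion. Put $\chi(a)=\frac a2\coth\frac a2$, so that $\widetilde\beta=\beta/\chi(a_*)$. Equation (2) reads

$$\frac{\alpha\theta+\chi(a)}a=\frac{\alpha\theta+\beta}{2\beta s}.$$

Hence $\chi(a_*)<\beta$ if and only if $a_*<2\beta s$. The left side decreases in $a$, so this is equivalent to $\chi(2\beta s)<\beta$, which is (3).

### B.1 The Limit of One Epoch

For a bounded kernel $h$ on $[0,\alpha]^2$, define operators on $\mathcal H$ by

$$(\mathsf A_hr)(t,t',\mathbf t)=h(t,t')\,r(t',\mathbf t),$$

$$(\mathsf B_hr)(t,\mathbf t)=\int h(t,t')\,r(t',t,\mathbf t)\,\mathrm dt',\qquad(\mathsf C_hr)(t,\mathbf t)=\int h(t,t')\,r(t',\mathbf t)\,\mathrm dt'.$$

They raise, lower and preserve the level, respectively. We have $\|\mathsf A_h\|^2\le\sup_{t'}\int|h(t,t')|^2\mathrm dt$, $\mathsf B_h=(\mathsf A_{h^*})^*$ and $\|\mathsf C_h\|\le\|h\|_{L^2}$. Writing $gh$ for the composition of kernels,

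$$\mathsf C_g\mathsf A_h=\mathsf A_{gh},\qquad \mathsf B_h\mathsf C_g=\mathsf B_{hg},\qquad \mathsf B_h\mathsf A_g=\text{multiplication by }(hg)(t,t).\tag{14}$$

Let $\Pi_1$ be the projection onto level one, and put $\mathsf N_h=\mathsf A_h+\mathsf B_h+\mathsf C_h+\theta\,\mathsf C_h\Pi_1$. Direct computation gives $\mathsf Y^*\mathsf Y=I+\mathsf N_1$ and $\mathbb 1_J\mathsf N_1\mathbb 1_{J'}=\mathsf N_{\mathbb 1_{J\times J'}}$. Define

$$\mathsf L=\mathsf N_{\mathbb 1\{t>t'\}},\qquad\mathsf P=I+\eta\mathsf Y(I-\eta\mathsf L)^{-1}\mathsf Y^*,$$

and let $\mathsf P_0$ be the same operator with $\theta=0$.

For $B$ equal intervals $J_b$, the diagonal blocks of $\mathsf L$ have norm $O(B^{-1/2})$. As in Lemma 1, the inverse exists, and $\mathsf P$ is the norm limit of $\prod_b(I+\eta\mathsf Y\mathbb 1_{J_b}\mathsf Y^*)$. Lemmas 1 and 2 then give, for every polynomial $F$,

$$\begin{aligned}\|F(P,P^\top,uu^\top)\|&\le\max\{\|F(\mathsf P,\mathsf P^*,\Omega\Omega^*)\|,\|F(\mathsf P_0,\mathsf P_0^*,0)\|\}+o_P(1),\\ u^\top F(P,P^\top,uu^\top)u&\to\langle\Omega,F(\mathsf P,\mathsf P^*,\Omega\Omega^*)\Omega\rangle.\end{aligned}\tag{15}$$

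### B.2 The Outer Spectrum

For $a>\log(1+\eta)$, define

$$\gamma_a=\Big(\frac1\eta-\frac1{e^a-1}\Big)^{-1},\qquad\zeta_a=e^{a+\alpha\gamma_a},\qquad\kappa_a=\frac{\alpha\gamma_a^2\coth(a/2)}{2a}.$$

The function $\kappa_a$ decreases strictly from $\infty$ to $0$. Let $a_0$ solve $\kappa_{a_0}=1$, and put $\nu=\zeta_{a_0}>1$. Since $\frac{\mathrm d}{\mathrm da}\log\zeta_a=1-\kappa_a\,a/\sinh a$, the map $a\mapsto\zeta_a$ is strictly increasing from $[a_0,\infty)$ onto $[\nu,\infty)$.

Equation (2) says that $a_*=\alpha\theta\gamma_{a_*}$, so $\kappa_{a_*}=1/\widetilde\beta$. Thus $\widetilde\beta>1$ exactly when $a_*>a_0$.

**Lemma 4.**

1. *The spectral radius of $\mathsf P_0$ is $\nu$, and $\limsup_\ell\|\mathsf P_0^\ell\Omega\|^{1/\ell}=\nu$.*
2. *If $\widetilde\beta\le1$, the spectral radius of $\mathsf P$ is at most $\nu$.*
3. *If $\widetilde\beta>1$, then $\zeta_{a_*}^{-\ell}\mathsf P^\ell$ converges in norm to a rank-one idempotent $\Pi$. Moreover $\langle\Omega,\Pi\Omega\rangle\ne0$ and $\langle\Omega,\Pi\Omega\rangle^2/\|\Pi\Omega\|^2=Q_{\rm SS}$.*

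*Proof:* **Step 1: factorization.** For $|\zeta|>1$, let

$$R_\gamma(t,t')=e^{\gamma(t-t')}\Big(\mathbb 1\{t>t'\}+\frac1{\zeta e^{-\alpha\gamma}-1}\Big).$$

This is the Green kernel of $\partial_t-\gamma$ under the boundary condition $\varphi(\alpha)=\zeta\varphi(0)$. Hence $R_\gamma-R_0=\gamma R_\gamma R_0=\gamma R_0R_\gamma$. By the Woodbury identity, whenever $\mathsf D$ is invertible,

$$(\zeta-\mathsf P)^{-1}=\frac{I}{\zeta-1}+\frac{\mathsf Y\mathsf D^{-1}\mathsf Y^*}{(\zeta-1)^2},\qquad \mathsf D=\frac1\eta-\mathsf L-\frac{\mathsf Y^*\mathsf Y}{\zeta-1}=\frac1\eta-\frac1{\zeta-1}-\mathsf N_{R_0}.\tag{16}$$

Suppose that $\gamma$ solves

$$\frac1\eta=\frac1\gamma+\frac1{\zeta e^{-\alpha\gamma}-1},\tag{17}$$

and put $h=\gamma R_\gamma$. Then $(\gamma^{-1}-R_0)h=h(\gamma^{-1}-R_0)=R_0$. The kernel $hR_0=R_\gamma-R_0$ is continuous, with diagonal value $(\zeta e^{-\alpha\gamma}-1)^{-1}-(\zeta-1)^{-1}$. Using (14) and $\Pi_1\mathsf A_h=\mathsf B_h\Pi_1=0$, we obtain

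$$\mathsf D=(I-\mathsf B_h)\,\big(\gamma^{-1}-\mathsf C_{R_0}-\theta\,\mathsf C_{R_0}\Pi_1\big)\,(I-\mathsf A_h).\tag{18}$$

Above level one, the middle factor has inverse $\gamma(I+\mathsf C_h)$. On level one its inverse is $\gamma(I+\gamma'\mathsf C_{R_{\gamma'}})$ with $\gamma'=(1+\theta)\gamma$, provided that $\zeta\ne e^{\alpha\gamma'}$.

**Step 2: the outer factors.** With $x=1/\zeta$, equation (17) reads

$$\gamma=\frac{\eta}{1-\eta\sum_{i\ge1}(xe^{\alpha\gamma})^i}.$$

Iterating from $\gamma=0$ gives an increasing sequence of power series in $x$ with nonnegative coefficients. At $x=1/\zeta_a$ with $a\ge a_0$, the iterates are bounded by $\gamma_a$. Their limit equals $\gamma_a$, since a smaller solution would give $a'>a$ with $\zeta_{a'}=\zeta_a$. We thus obtain an analytic solution $\gamma(\zeta)$ on $|\zeta|>\nu$.

The kernel $h$ equals $\gamma e^{\gamma(t-t')}/(1-xe^{\alpha\gamma})$ for $t>t'$, and $\gamma xe^{\gamma(\alpha+t-t')}/(1-xe^{\alpha\gamma})$ for $t<t'$. Both are power series in $x$ with nonnegative coefficients. So $|h|$ at $\zeta$ is at most $h$ at $|\zeta|$.

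At $\zeta=\zeta_a$ we have $h(t,t')=\zeta^{(t-t')/\alpha}\,\widetilde h(t-t')$, where $\widetilde h$ is $\alpha$-periodic and

$$\widetilde h(t)=\frac{\gamma_ae^{-at/\alpha}}{1-e^{-a}}\quad(0<t<\alpha),\qquad\int_0^\alpha\widetilde h^2\,\mathrm dt=\kappa_a.$$

It follows that $\|\mathsf A_h^d\|^2$ and $\|\mathsf B_h^d\|^2$ are at most $\zeta_a^2\kappa_a^d$ when $|\zeta|=\zeta_a$. The outer factors of (18) are therefore invertible for $|\zeta|>\nu$. In particular, $\mathsf P_0$ has no spectrum there.

**Step 3: a norm computation.** For $\zeta=\zeta_a>\nu$, put $r_0(t)=\zeta^{t/\alpha}$, $r_d=\mathsf A_h^dr_0$ and $r=\sum_{d\ge0}r_d$. Integrating the equation of the Green kernel gives $1+\int h(t,t')\,\mathrm dt=(\zeta-1)h(0,t')/\gamma$. So, for $d\ge1$, level $d$ of $\mathsf Y_0r$ is

$$r_{d-1}+\int r_d(t,\cdot)\,\mathrm dt=\frac{\zeta-1}\gamma\,r_d(0,\cdot),\qquad\text{with squared norm }\Big(\frac{\zeta-1}\gamma\Big)^2\kappa_a^d.\tag{19}$$

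The vector $\mathsf Y_0^*\Omega$ is the constant $1$ on level one. For $\theta=0$, (18) gives $\mathsf D^{-1}1=\gamma(I-\mathsf A_h)^{-1}(I+\mathsf C_h)1\ge(\gamma/\zeta)\,r$ pointwise. By (16) and (19), $\|(\zeta-\mathsf P_0)^{-1}\Omega\|\to\infty$ as $\zeta\downarrow\nu$. This proves part 1.

**Step 4: the outlier.** In $|\zeta|>\nu$, the spectrum of $\mathsf P$ lies among the solutions of $H(\zeta)=1$, where $H(\zeta)=\zeta^{-1}e^{\alpha(1+\theta)\gamma(\zeta)}$. This is a power series in $1/\zeta$ with nonnegative coefficients and a positive linear term. Also $H(\zeta_a)=e^{\alpha\theta\gamma_a-a}$. If $a_*\le a_0$, then $|H|<1$ in the whole region, which proves part 2.

If $a_*>a_0$, then $\zeta=\zeta_{a_*}$ is a simple root, and it is the only root of modulus at least $\zeta_{a_*}$. The singular part of $R_{\gamma'}$ has rank one. So the resolvent has at most a simple pole there, with a residue of rank at most one.

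At this $\zeta$, the middle factor of (18) annihilates $r_0=e^{\gamma't}$. Hence $\mathsf Dr=0$, which gives $\mathsf P\mathsf Yr=\zeta\,\mathsf Yr$. The component of $\mathsf Yr$ along $\Omega$ is $(\zeta-1)/(\gamma\sqrt{1+\theta})\neq0$. Together with (19), this shows that the squared overlap of the eigenvector with $\Omega$ is

$$\Big(1+(1+\theta)\frac{\kappa_{a_*}}{1-\kappa_{a_*}}\Big)^{-1}=\frac{\widetilde\beta-1}{\widetilde\beta+\theta}.$$

The rest of the spectrum has strictly smaller modulus, so $\zeta^{-\ell}\mathsf P^\ell$ converges to the rank-one residue $\Pi$. Finally, reflecting every variable by $t\mapsto\alpha-t$ fixes $\Omega$ and exchanges $\mathsf P$ with $\mathsf P^*$. So the left eigenvector also has a nonzero component along $\Omega$, and $\langle\Omega,\Pi\Omega\rangle\ne0$. □

### B.3 Recovery

Let $\widetilde\beta>1$. Put $M=\zeta_{a_*}^{-\ell}P^\ell$ and $M'=Muu^\top M/(u^\top M^2u)$, which is a rank-one idempotent. By (15) and Lemma 4, w.h.p. $\|M'\|\le C$ and $\|M-M'\|\le\epsilon_\ell$, where $\epsilon_\ell\to0$ as $\ell\to\infty$.

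For large $\ell$, integrate the resolvent of $M$ over circles of radius $1/4$ around $0$ and $1$. This shows that $M$ has a simple eigenvalue of modulus at least $3/4$. Its spectral projection is $\Pi_p=M'+O(\epsilon_\ell)$, and $\|M^j(I-\Pi_p)\|\le C4^{-j}$.

The matrix $P$ commutes with $\Pi_p$. Also $1/\|\Pi_p\xi\|=O_P(1)$ and $\|\xi\|=O_P(\sqrt p)$. Fixing one such $\ell$, we find that for $k\ge\ell\log p$ the iterate $u_k$ is, up to sign, within $o_P(1)$ of the dominant unit eigenvector of $P$.

That eigenvector does not depend on $\ell$, and up to sign it is within $O(\epsilon_\ell)$ of $Mu/\|Mu\|$ for every large $\ell$. Letting $p\to\infty$ and then $\ell\to\infty$ in (15) gives $q(k)^2\to Q_{\rm SS}$.

### B.4 Failure

Let $\widetilde\beta\le1$ and $k\le A\log p$, and set $\epsilon=1/(20A)$. It suffices to prove that $\|P^k\|_F/\|P^k\|\to\infty$. Indeed, then $\|P^k\xi\|\sim\|P^k\|_F$, while $u^\top P^k\xi=O_P(\|P^k\|)$.

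**The operator norm.** By Lemma 4, we can choose $\ell$ with $\|\mathsf P^\ell\|,\|\mathsf P_0^\ell\|\le\frac12(\nu e^\epsilon)^\ell$. Let $\mathcal G=\mathcal E\cap\{\|P^\ell\|\le(\nu e^\epsilon)^\ell\}$. Apply Gaussian concentration to a Lipschitz extension of $\|P^\ell\|$ from $\mathcal E$. With (15), this gives $\mathbb P(\mathcal G^c)\le Ce^{-c\sqrt p}$. On $\mathcal G$ we have $\|P^k\|\le\Lambda:=C(\nu e^\epsilon)^k$. By telescoping, $\|P^k\|_F$ is $Ck\Lambda$-Lipschitz on $\mathcal G$.

**The mean Frobenius norm.** By rotational invariance, take $u=e_1$. The entries of $P$ are then polynomials with nonnegative coefficients in independent centered Gaussians. By Wick's formula, such polynomials satisfy the Griffiths inequality $\mathbb E[FG]\ge\mathbb EF\,\mathbb EG$, and their means increase with the variances.

Hence $\mathbb E\|P^k\|_F^2\ge p\,S_k$, where $S_kI=\mathbb E[(P^k)^\top P^k]$ is computed at $\theta=0$. The same inequality gives $S_{k+l}\ge S_kS_l$, and clearly $S_k\ge1$. By (15), Fatou's lemma and Lemma 4, there is a fixed $l$ with $S_l\ge(\nu e^{-\epsilon})^{2l}$ for large $p$. Therefore

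$$\mathbb E\|P^k\|_F^2\ge c\,p\,(\nu e^{-\epsilon})^{2k}\ge c\,p^{4/5}\Lambda^2.\tag{20}$$

**Concentration.** One step multiplies the squared norm of a unit vector $w$ by $1+(2\eta+\eta^2\|y_j\|^2)\langle y_j,w\rangle^2$. For $m\le p$, this factor has $L^m$ norm at most $1+Cm/p$. The samples of one epoch are independent, so $\mathbb E\|P\|_F^{2m}\le p^me^{Cm^2}$. Taking $m=2k$ and applying the Cauchy–Schwarz inequality shows that $\mathcal G^c$ contributes $o(1)$ to (20).

Extend $\|P^k\|_F$ from $\mathcal G$ to a nonnegative function with the same Lipschitz constant. Its second moment is at least $cp^{4/5}\Lambda^2$. By the Poincaré inequality, its variance is at most $Ck^2\Lambda^2/p$. Thus $\|P^k\|_F\ge cp^{2/5}\Lambda$ w.h.p. □

## C Proof of Theorem 2

By rotational invariance we may take $u$ uniform on the sphere. Given $Y$, it then has density proportional to $\exp(c\,p\,u^\top Wu)$ and is independent of $u_k$. Sign changes and transpositions of coordinates show that $\mathbb E_Y[uu^\top]$ is diagonal in the eigenbasis of $W$, with entries ordered like the eigenvalues. So the part of $u_k$ orthogonal to $\widehat u$ contributes to $q(k)$ a term of mean square at most $\mathbb E\langle u,\widehat u_2\rangle^2\to0$. Therefore

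$$q(k)^2=Q_{\rm svd}\langle\widehat u,u_k\rangle^2+o_P(1).\tag{21}$$

This settles $\beta\le1$. From now on $\beta>1$ and $u$ is fixed.

### C.1 Four Properties of an Epoch

Given $Y$, the epochs are i.i.d., and $P^\top$ has the same law as $P$. In particular $\overline P=\mathbb E_YP$ is symmetric.

For each order we will give a continuous function $f$ and a continuous kernel $K\ge0$. They satisfy $\rho:=f(\vartheta)>\max_{\mathcal M}|f|$, and $K(\vartheta,\cdot)>0$ on $[E_-,E_+]$. Set

$$(\mathcal Tg)(y)=f(y)^2g(y)+\int K(y,x)g(x)\,\sigma(\mathrm dx).$$

We will prove the following properties.

- **(P1)** $\|\overline P-f(W)\|\to0$. Consequently the top eigenpair of $\overline P$ satisfies $\bar\rho\to\rho$ and, for a suitable sign, $\|\bar u-\widehat u\|\to0$.
- **(P2)** $\|\mathbb E_Y[P^\top g(W)P]-(\mathcal Tg)(W)\|\to0$ for every continuous $g$.
- **(P3)** For some $\delta>0$, w.h.p. $\operatorname{Var}_Y(\bar u^\top Pw)\le p^{-2\delta}\|w\|^2$ for all $w$.
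- **(P4)** Fix $\ell$, and let $w$ be a unit vector that is independent of $\Phi_\ell$ given $Y$. Then $\langle\Phi_\ell\widehat u,\Phi_\ell w\rangle=(\mathcal T^\ell1)(\vartheta)\langle\widehat u,w\rangle+o_P(1)$.

Iterating (P2) gives

$$\|\mathbb E_Y[\Phi_\ell^\top\Phi_\ell]-(\mathcal T^\ell1)(W)\|\to0.\tag{22}$$

Property (P4) follows once there are polynomials $P^B$, of the kind in Lemma 3, such that on $\mathcal E$

$$\lim_{B\to\infty}\limsup_{p\to\infty}\sup_{\|w\|=1}\mathbb E_Y\|(P-P^B)w\|^2=0.\tag{23}$$

Indeed, replace each epoch by $P^B$, and label each sample by its $\ell$ labels together. Write $\widehat u=g(W)u/\langle\widehat u,u\rangle$ with $g$ a bump function at $\vartheta$, and approximate $g$ by a polynomial. Lemma 3 then shows that $\langle\Phi_\ell\widehat u,\Phi_\ell w\rangle$ concentrates around its mean given $Y$ and $w$. That mean is given by (22).

### C.2 Random Reshuffling

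Here $f$ and $K$ are given by (5) and (6). The $U_i$ are rescaled Chebyshev polynomials. They satisfy $|U_i|\le U_i(E_+)$ on $[E_-,E_+]$, and for $i\ge1$ they increase beyond $E_+$. Also $f(0)=1$. Hence $f(\vartheta)>\max_{\mathcal M}|f|$. The term $d=2$ of (6) is positive, because $\Delta$ cannot remove a jump along the diagonal.

Generate the order from i.i.d. uniform times, and label each sample by which of $B$ equal time slots it falls in. Lemma 1 gives (23) for $P^B=\prod_b(I+\eta W_b)$.

**Proof of (P1) and (P2).** Let $\mathcal V\subset\mathcal H$ consist of the functions with mean zero in the first variable and in the last variable. Every $v\in\mathcal F$ has an orthogonal decomposition

$$v=\sum_ic_i\,1^{\otimes i}+\sum_{i,j}1^{\otimes i}\otimes v_{ij}\otimes1^{\otimes j},\qquad v_{ij}\in\mathcal V.$$

Put $f_v=\sum_ic_i(U_i+U_{i-1})$ and $\Psi_v(x,y)=\sum_{i,j}U_i(x)U_j(y)v_{ij}$.

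By (11), $\mathsf w$ acts on the first sum through the three-term recurrence of $U_i+U_{i-1}$, which are the monic orthogonal polynomials of $\mu$. On the second sum it acts on the index $i$ through the recurrence of $U_i$. Right multiplication by $\mathsf w$ is the mirror image of (11), so it acts in the same way on $j$. Thus, for $v=F\Omega$ with $F$ a real polynomial,

$$\tau(Fg(\mathsf w))=\int f_vg\,\mathrm d\mu,$$

$$\tau(F^*g(\mathsf w)Fh(\mathsf w))=\int f_v^2gh\,\mathrm d\mu+\iint\|\Psi_v(x,y)\|^2g(x)h(y)\,\sigma(\mathrm dx)\sigma(\mathrm dy).$$

Since $\sigma(\mathrm dy)=y\,\mu(\mathrm dy)/\alpha$, Lemma 3 gives (P1) and (P2) for $P^B$ and polynomial $g$. The functions $f$ and $K$ are replaced by $f_v$ and $y\|\Psi_v(x,y)\|^2/\alpha$, where $v=\prod_b(I+\eta\mathsf w_{J_b})\Omega$.

By (11), level $d$ of this $v$ is $\eta^d(1+\eta\alpha/B)^{B-d}$ times the indicator that $t_1,\dots,t_d$ lie in strictly decreasing slots. As $B\to\infty$ it converges in $L^2$ to $e^{\eta\alpha}\eta^d\mathbb 1\{t_1>\dots>t_d\}$. Its norm is at most $C^d/\sqrt{d!}$. Since $|U_i|\le C^i$ on compact sets, $f_v$ and $\Psi_v$ converge locally uniformly.

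Averaging the limiting indicator over its first $i$ and last $j$ variables leaves the ordering indicator of the other variables. It is multiplied by $(1-t_{\rm first}/\alpha)^i(t_{\rm last}/\alpha)^j/(i!\,j!)$. After rescaling time to $[0,1]$, the limits are therefore (5) and (6). Together with (23) and uniform approximation of $g$, this proves (P1) and (P2).

**Proof of (P3).** Let $P_{<j}$ and $P_{>j}$ be the products before and after sample $j$. Then $P-P^{(j)}=\eta P_{>j}y_jy_j^\top P_{<j}$. Summing the increments of the squared norm gives $2\eta\sum_j(y_j^\top P_{<j}w)^2\le\|Pw\|^2$. So on $\mathcal E$, the Efron–Stein inequality yields

$$\operatorname{Var}_Y(\bar u^\top Pw)\le C\|w\|^2\,\mathbb E_Y\max_j(\bar u^\top P_{>j}y_j)^2.\tag{24}$$

Let $\Phi=\Phi'_mP_{>j}$, where $\Phi'_m$ consists of $m$ further independent epochs. Telescoping over the $m$ occurrences of sample $j$ gives

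$$u^\top\Phi y_j=u^\top\Phi^{(j)}y_j+\eta\sum_{i=1}^m(u^\top\Phi^{(j)}_{>i}y_j)(y_j^\top\Phi_{<i}y_j),$$

where the subscripts refer to the $i$th occurrence. By (9) and Lemma 1, on $\mathcal E$ this is at most $C^mp^{-1/3}$ in absolute value, outside an event of superpolynomially small probability. On $\mathcal E$ it is always at most $C^m$. Averaging over $\Phi'_m$ and applying Markov's inequality gives, w.h.p.,

$$\mathbb E_Y\max_j(u^\top\overline P^{\,m}P_{>j}y_j)^2\le C^mp^{-1/2}.$$

By (P1), $\bar\rho^{-m}\overline P^{\,m}u=\langle u,\bar u\rangle\bar u+O(e^{-cm})$, and $\langle u,\bar u\rangle^2\to Q_{\rm svd}>0$. Taking $m$ to be a small multiple of $\log p$ and substituting in (24) proves (P3).

### C.3 Sampling with Replacement

Let sample $j$ be used at the jumps of a unit-rate Poisson process $N_j$. Let $P_t$ be the product up to time $t$, so that $P=P_1$. Then $\overline P=e^{\eta W}$, and (P1) holds with $f(x)=e^{\eta x}$ and $\bar u=\widehat u$.

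**Proof of (P2).** We have $\mathbb E_Y[P_t^\top MP_t]=e^{t\mathcal L_Y}M$, where

$$\mathcal L_YM=\eta(WM+MW)+\eta^2\sum_j(y_j^\top My_j)\,y_jy_j^\top.$$

On $\mathcal E$, $\mathcal L_Y$ is bounded for the operator norm. The law of $Y^\top g(W)Y$ is invariant under orthogonal conjugation. Concentration on the sphere therefore gives $\max_j|y_j^\top g(W)y_j-\int g\,\mathrm d\sigma|\to0$. Summing the exponential series proves (P2) with

$$\mathcal T=e^{\mathcal L},\qquad(\mathcal Lg)(y)=2\eta y\,g(y)+\eta^2y\int g\,\mathrm d\sigma.$$

Let $\mathcal L^*$ be the adjoint in $L^2(\sigma)$. Duhamel's formula shows that $\mathcal T$ has the required form, with

$$K(y,x)=\eta^2y\int_0^1e^{2\eta y(1-t)}(e^{t\mathcal L^*}1)(x)\,\mathrm dt\ \ge\ \eta^2y.$$

**Proof of (P3).** The direction of $Y^\top\widehat u$ is uniform up to sign, so w.h.p. $\max_j\langle y_j,\widehat u\rangle^2\le C\log p/p$. The martingale $e^{-\eta t\|W\|}\widehat u^\top P_tw$ has predictable quadratic variation with rate at most $\eta^2\sum_j\langle y_j,\widehat u\rangle^2\langle y_j,P_tw\rangle^2$. This is at most $C(\log p/p)\|P_tw\|^2$, which gives (P3).

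**Proof of (23).** Use slots of length $h=1/B$. Let $W_b$ be the sum of $y_jy_j^\top$ over the distinct samples used in slot $b$, and put $P^B=\prod_b(I+\eta W_b)$. The label of a sample is its set of slots. In the first slot, the error $R=P_h-I-\eta W_1$ satisfies

$$Rw=\eta\sum_j\int_0^hy_jy_j^\top\big(P_{t-}w-\mathbb 1\{N_j(t-)=0\}w\big)\,\mathrm dN_j(t).$$

We have $\|\mathbb E_YR\|\le Ch^2$ and $\mathbb E_Y\|(P_t-I)w\|^2\le Ct\|w\|^2$. Splitting the integral into its drift and its compensated part gives $\mathbb E_Y\|Rw\|^2\le Ch^2\|w\|^2$. Hence $|\mathbb E_Y\langle P_hz,Rw\rangle|\le Ch^{3/2}\|z\|\|w\|$.

The slots are independent. So, from a unit vector, the mean squared error after $b$ slots obeys $e_b\le(1+Ch)e_{b-1}+Ch^2$. Thus $e_B\le C/B$.

**Proof of Remark 3.** For all three orders and every $\beta$, Lemma 1 and the bound on $\mathcal L_Y$ give $\mathbb E_Y\|\Phi_k^\top u\|^2\le C^k$ on $\mathcal E$. Since $\|\Phi_k\xi\|\ge\|\xi\|$, we get $q(k)=O_P(C^{k/2}p^{-1/2})$.

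### C.4 The Long-Time Limit

We now treat both orders together, and define $N$ by (7) with the corresponding $f$ and $K$. Iterating the definition of $\mathcal T$ gives

$$(\mathcal T^\ell1)(y)=f(y)^{2\ell}+\sum_{j<\ell}f(y)^{2(\ell-1-j)}\int K(y,x)(\mathcal T^j1)(x)\,\sigma(\mathrm dx).\tag{25}$$

Put $A_\ell=\rho^{-2\ell}(\mathcal T^\ell1)(\vartheta)$. Expanding (25) repeatedly and summing the nonnegative terms shows that $A_\ell\uparrow1+N$.

If $N<\infty$, then $K(\vartheta,\cdot)\ge c$ implies $\sum_j\rho^{-2j}\int\mathcal T^j1\,\mathrm d\sigma<\infty$. Since $K$ is bounded on compact sets and $\max_{\mathcal M}|f|<\rho$, (25) then yields

$$\epsilon_\ell:=\rho^{-2\ell}\sup_{\mathcal M}\mathcal T^\ell1\to0.\tag{26}$$

**Upper bound at all times.** By Remark 3 and a subsequence argument, we may assume $k\to\infty$. Let $w=u_{k-\ell}$, and let $\Phi_\ell$ denote the last $\ell$ epochs. By (P1)–(P3),

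$$\langle\widehat u,\Phi_\ell w\rangle=\rho^\ell\langle\widehat u,w\rangle+o_P(1).$$

By (P4), applied to $w$ and to $\widehat u$,

$$\|\Phi_\ell w\|\ge\frac{|\langle\Phi_\ell\widehat u,\Phi_\ell w\rangle|}{\|\Phi_\ell\widehat u\|}=\rho^\ell\sqrt{A_\ell}\,|\langle\widehat u,w\rangle|+o_P(1).$$

Since also $\|\Phi_\ell w\|\ge1$, we get $\langle\widehat u,u_k\rangle^2\le1/A_\ell+o_P(1)$. Letting $\ell\to\infty$,

$$\langle\widehat u,u_k\rangle^2\le\frac1{1+N}+o_P(1).\tag{27}$$

**Escape from a random start.** Suppose $N<\infty$. Put $\widetilde\Phi_k=\bar\rho^{-k}\Phi_k$, and fix $\ell$ with $\epsilon_\ell<1/8$. For a starting vector $w$, write $\widetilde\Phi_kw=m_k\bar u+z_k$ with $z_k\perp\bar u$. Given $Y$, the sequence $m_k$ is a martingale. By (22), (26) and (P3), w.h.p. the following hold for all $k$:

$$\begin{aligned}\mathbb E_Y\|z_{k+\ell}\|^2&\le\tfrac14\mathbb E_Y\|z_k\|^2+C\,\mathbb E_Ym_k^2,\\ \mathbb E_Ym_{k+\ell}^2&\le\mathbb E_Ym_k^2+Cp^{-2\delta}\,\mathbb E_Y(m_k^2+\|z_k\|^2).\end{aligned}\tag{28}$$

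First take $w=\bar u$. As $\mathbb E_Ym_k^2$ is nondecreasing, (28) gives $\mathbb E_Y\|z_k\|^2\le C\,\mathbb E_Ym_k^2$. It then gives $\mathbb E_Ym_k^2\le(1+Cp^{-2\delta})^k$. Thus, for $k\le p^\delta$,

$$\langle\bar u,\widetilde\Phi_k\bar u\rangle\to1,\qquad\mathbb E_Y\|\widetilde\Phi_k^\top\bar u\|^2=\mathbb E_Y\|\widetilde\Phi_k\bar u\|^2\le C.$$

Next take $w=\xi$. Given the data and the order, $m_k$ is a centered Gaussian of variance $\|\widetilde\Phi_k^\top\bar u\|^2\ge1-o_P(1)$. Hence $\mathbb E_Ym_k^2\le C$ and $1/m_k=O_P(1)$. By (28), $\mathbb E_Y\|z_k\|^2\le C+Cp\,4^{-k/\ell}$. Consequently

$$\|z_k\|/|m_k|=O_P(1)\qquad\text{uniformly for }\ell\log p\le k\le p^\delta.\tag{29}$$

**The final overlap.** Let $2\ell\log p\le k\le p^\delta$, and let $\widetilde\Phi'$ denote the rescaled product of the last $l$ epochs, with $l$ fixed. Then $u_k$ is proportional to

$$\widetilde\Phi'\bar u+\widetilde\Phi'z_{k-l}/m_{k-l}.$$

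By (22), (26) and (29), the second term tends to zero when $p\to\infty$ and then $l\to\infty$. By (P3) and (P4), the first term has component $1+o_P(1)$ along $\widehat u$ and squared norm $A_l+o_P(1)$. Hence $\langle\widehat u,u_k\rangle^2\to1/(1+N)$. If $N=\infty$, the same limit follows from (27). Together with (21), this proves the theorem for RR.

**Evaluation for WR.** Expand $e^{t\mathcal L}$ around multiplication by $2\eta y$ and let $t\to\infty$. With $x_0=\vartheta$, and $G=1/(\alpha\theta)$ from (8),

$$1+N=1+\sum_{d\ge1}\int\prod_{i=1}^d\frac{\eta\,x_{i-1}}{2(\vartheta-x_i)}\,\sigma(\mathrm dx_i)=1+\frac{\eta\vartheta G}2\sum_{d\ge0}\Big(\frac{\eta(\vartheta G-1)}2\Big)^d.$$

Therefore

$$\frac1{1+N}=\Big(1-\frac{\eta\vartheta G}{2+\eta}\Big)^+=\Big(1-s\,\frac{\beta+\theta}\beta\Big)^+.$$

Multiplying by $Q_{\rm svd}$ gives (4). □
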